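# Necessary and Sufficient Lyapunov Conditions for Input-to-State Stability of Compact Sets in Hybrid Systems with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study input-to-state stability (ISS) of a compact set for hybrid systems with finite memory whose flow and jump maps have closed graphs and are bounded on bounded sets. We first remove the small-gain condition from the Razumikhin theorem. We then give conditions that combine the Razumikhin and Krasovskii forms. If the flow map satisfies a convexity assumption and the data ignore excess memory, these conditions, together with a short-time bound on solutions, are equivalent to ISS. The functional can be chosen coercive, exponentially decreasing and Lipschitz on bounded sets, with decrease required only on memory arcs that are not too steep. Under an additional growth condition, both the short-time bound and the restriction on steepness can be dropped. An exponentially stable example with no continuous Lyapunov-Krasovskii functional shows that the restriction cannot be dropped in general.

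## I. Introduction

Hybrid inclusions describe systems whose state both flows and jumps [1]. When the dynamics depend only on the present state, their Lyapunov theory includes converse theorems. In particular, under a convexity assumption, ISS of a compact set is equivalent to the existence of a smooth ISS Lyapunov function [2].

Delays lead to hybrid systems with memory, whose solution theory is due to Liu and Teel [3]. For such systems without inputs, sufficient stability conditions were obtained in [4], [5], and invariance principles in [6]. Ren and Xiong [7] gave sufficient conditions for ISS of two kinds. Their Theorem 1 uses a Lyapunov-Razumikhin function (LRF) and, following [8], a small-gain condition. Their Theorem 5 uses a Lyapunov-Krasovskii functional (LKF).

Whether conditions of this kind are also necessary is a separate question. Converse ISS theorems with Lipschitz functionals are known for delay equations with Lipschitz-type right-hand sides [9], and for abstract systems with Lipschitz flows [10]. Hybrid solutions need not be unique or depend continuously on their initial data, so these results do not apply. Discontinuous Lyapunov functions exist in great generality [10, Thm. III.4], but their decrease is expressed through solutions. For hybrid systems with memory, [11, Thm. 12] states that integral ISS is equivalent to the existence of a smooth LKF. Example 2 below shows that its converse part cannot hold under the assumptions made there.

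This paper makes three contributions. All concern compact sets and systems satisfying (SA) below.

First, Theorem 1 removes the small-gain condition and the decay rate from [7, Thm. 1], and allows inputs in the jump inequality. Strict decrease can be weakened further to a LaSalle-type condition. The argument adapts the invariance approach of [12], [6] to obtain an estimate that is uniform in the input.

Second, Theorem 2 gives conditions that contain those of [7, Thm. 1]. Under the structural assumption (H), these conditions together with a short-time bound are necessary and sufficient for ISS. The Lyapunov inequalities are stated in terms of the data, and they are imposed only where the functional dominates a gain of the slope of the memory arc. Testing functionals on arcs of limited slope is an idea used for linear delay equations in [13].

Third, we examine when the slope term is needed. Under (H) and a growth condition, Theorem 3 removes it and gives a Lipschitz counterpart of the converse theorem of [2]. Example 2 shows that without a growth condition even a continuous LKF may fail to exist, in contrast with the memoryless case [2], [14].

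## II. Preliminaries

We write $|x|_{\mathcal W}$ for the distance from $x$ to $\mathcal W$, $\operatorname{co}$ for the convex hull, and $a_+=\max\{a,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\mathcal{PD}$ denotes the continuous positive definite functions. Integer powers of a function denote iterates. For a locally Lipschitz $V$ on $\mathbb R^n$, $V^\circ(x,f)$ is the Clarke derivative. It is upper semicontinuous, and convex in $f$.

We use the following standard fact (cf. [15]). If $B(s,\tau)\ge0$ is nondecreasing in $s$, is bounded by a $\mathcal K_\infty$ function of $s$, and tends to zero as $\tau\to\infty$ for each $s$, then $B$ is bounded by a $\mathcal{KL}$ function.

### A. Hybrid Systems with Memory

A *hybrid arc with memory* is an $\mathbb R^n$-valued function $x(t,j)$ on a hybrid time domain with memory, locally absolutely continuous in $t$ [3], [7]. The map $(t,j)\mapsto\tau=t+j$ is injective on the domain. Its image $\mathbb T_x$ consists of flow intervals, possibly points, separated by gaps of length one, one for each jump. We write $x(\tau)$, and values of arcs are always taken at times in $\mathbb T_x$. An arc is *complete* if $\sup\mathbb T_x=\infty$.

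A *memory arc* $\varphi$ has $\max\mathbb T_\varphi=0$ and $\min\mathbb T_\varphi=-\ell(\varphi)$, where $\ell(\varphi)$ is its length. A *tail* of $\varphi$ is its restriction to $[-\ell',0]$, where $-\ell'\in\mathbb T_\varphi$. Fix $\Delta\in(0,\infty)$, and let $\mathcal M^\Delta$ be the set of memory arcs with length in $[\Delta,\Delta+1]$. The shortest tail of $\varphi$ of length at least $\Delta$ is denoted by $\mathcal A\varphi$. It belongs to $\mathcal M^\Delta$.

Let $x^\tau$ be the whole past of $x$ at time $\tau$, shifted to the origin, and put $x_\tau=\mathcal Ax^\tau$. This is the arc $\mathcal A^\Delta_{[t,j]}x$ of [7]. Any tail of $x^\tau$ in $\mathcal M^\Delta$ is called a *window* of $x$ at $\tau$. We set
$$\|\varphi\|_{\mathcal W}=\max_\theta|\varphi(\theta)|_{\mathcal W},\qquad \bar V(\varphi)=\max_\theta V(\varphi(\theta)),\qquad \operatorname{Lip}\varphi=\operatorname{ess\,sup}|\dot\varphi|\in[0,\infty].$$
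The last supremum is over flow times, and is zero if $\varphi$ does not flow.

To compare arcs, put $\hat x(t+j)=(t,j,x(t,j))$. Extend $\hat x$ affinely across the gaps and constantly beyond the ends of $\mathbb T_x$. The points of this curve with integer second coordinate form the graph of $x$. For memory arcs, let
$$d(\varphi,\psi)=\sup_{\theta\le0}|\hat\varphi(\theta)-\hat\psi(\theta)|.$$
Since memory arcs are uniformly continuous, convergence in $d$ is Hausdorff convergence of graphs. A subset of $\mathcal M^\Delta$ is called bounded if its arcs are uniformly bounded.

The system under study is
$$\dot x\in\mathcal F(x_\tau,u),\quad (x_\tau,u)\in\mathcal C;\qquad x^+\in\mathcal G(x_\tau,u),\quad (x_\tau,u)\in\mathcal D,\tag{1}$$
where $\mathcal C,\mathcal D\subset\mathcal M^\Delta\times\mathcal U$ and $0\in\mathcal U\subset\mathbb R^m$. We take $\mathcal F$ to be empty off $\mathcal C$ and $\mathcal G$ to be empty off $\mathcal D$. Put $\mathcal F_r(\varphi)=\bigcup_{|u|\le r}\mathcal F(\varphi,u)$, and define $\mathcal G_r$ likewise. The standing assumptions (SA) are:

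- **(SA1)** $\mathcal W\subset\mathbb R^n$ is nonempty and compact.
- **(SA2)** The graphs of $\mathcal F$ and $\mathcal G$ are closed in $\mathcal M^\Delta\times\mathbb R^m\times\mathbb R^n$.
- **(SA3)** $\mathcal F$ and $\mathcal G$ map bounded sets to bounded sets.

The necessity statements also use the following pair of assumptions, denoted by (H):

- **(H1)** $\mathcal F_r(\varphi)$ is convex for all $r$ and $\varphi$.
- **(H2)** $\mathcal F(\varphi,u)\subset\mathcal F(\mathcal A\varphi,u)$ and $\mathcal G(\varphi,u)\subset\mathcal G(\mathcal A\varphi,u)$ for all $(\varphi,u)$.

*Remark 1.* Assumption (SA2) follows from the regularity assumptions of [7], while (SA3) strengthens local boundedness. Assumption (H1) is the analogue of the convexity assumption in [2]. Assumption (H2) holds whenever the data ignore memory in excess of $\mathcal A\varphi$.

**Definition 1.** A hybrid arc $x$ with $x^0\in\mathcal M^\Delta$ and a measurable input $u$ form a *solution pair* if $\dot x(\tau)\in\mathcal F(x_\tau,u(\tau))$ at almost every flow time $\tau\ge0$, and $x(\tau+1)\in\mathcal G(x_\tau,u(\tau))$ at every jump time $\tau\ge0$. The norm $\|u\|$ is the larger of the essential supremum of $|u|$ over flow times and its supremum over jump times. We consider inputs with $\|u\|<\infty$.

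**Definition 2.** The set $\mathcal W$ is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that every solution pair satisfies
$$|x(\tau)|_{\mathcal W}\le\max\{\beta(\|x_0\|_{\mathcal W},\tau),\gamma(\|u\|)\},\qquad\tau\ge0.\tag{2}$$

Solutions need not be maximal or complete. Hence $\|u\|$ may be replaced by the norm of $u$ up to time $\tau$, and (2) is equivalent to the $\mathcal{KLL}$ estimate of [7].

### B. Approximate Solutions

Let $\varphi\oplus_hf$ be the memory arc obtained by continuing $\varphi$ with constant velocity $f$ for time $h$. Let $\varphi\oplus g$ be obtained by appending a jump to $g$. Nothing is forgotten in these operations. Put
$$\varphi_{h,f}=\mathcal A(\varphi\oplus_hf),\qquad\varphi_g^+=\mathcal A(\varphi\oplus g).$$

With $\Pi_\ell z(\theta)=z(\max\{\theta,-\ell\})$, define the *mismatch* of two memory arcs by
$$\mu(\varphi,\psi)=\inf_{\ell\ge0}\ \sup_{\theta\le0}|\hat\varphi(\theta)-\Pi_\ell\hat\psi(\theta)|.$$
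The maps $\Pi_\ell$ are nonexpansive, $\Pi_a\Pi_b=\Pi_{\min\{a,b\}}$, and $\Pi_{\ell(\varphi)}$ fixes $\hat\varphi$. So the infimum is attained at some $\ell\le\ell(\varphi)$, and it vanishes exactly when $\varphi$ is a tail of $\psi$. We need four properties.

**(M1)** We have $\mu\le d$. The function $\mu(\cdot,\psi)$ is 1-Lipschitz and does not increase when its argument is replaced by a tail. The last claim follows by applying $\Pi_{\ell'}$.

**(M2)** Both $\mu(\varphi\oplus_hf,\psi\oplus_hf)$ and $\mu(\varphi\oplus g,\psi\oplus g)$ are at most $\mu(\varphi,\psi)$.

Indeed, replace $\ell$ by $\ell+h$ or $\ell+1$. On the old part the difference of the curves is only shifted. On the new part it is at most $|\varphi(0)-\psi(0)|$.

**(M3)** Let $\varphi\in\mathcal M^\Delta$, $\mu(\varphi,\psi)\le\delta$, and $|\psi|_{\mathcal W}\le R$ on $[-\Delta-2,0]$. Then $|\varphi(0)-\psi(0)|\le\delta$, and each value of $\varphi$ is within $(1+\operatorname{diam}\mathcal W+2R)\delta$ of a value of $\psi$ on $[-\Delta-2,0]$.

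Indeed, a graph point of $\varphi$ is within $\delta$ of some $\hat\psi(\theta)$ with $\theta\ge-\Delta-1$. The second coordinate of $\hat\psi(\theta)$ is then within $\delta$ of an integer. So $\hat\psi(\theta)$ is a graph point, or lies on a jump segment at parameter distance at most $\delta$ from an end. That jump has size at most $\operatorname{diam}\mathcal W+2R$. In particular, $\|\cdot\|_{\mathcal W}$ is Lipschitz on bounded subsets of $\mathcal M^\Delta$.

**(M4)** Let $\hat y_i\to\hat y$ locally uniformly, $0\le\sigma_i\to\sigma$, $\varphi_i\in\mathcal M^\Delta$ and $\mu(\varphi_i,y_i^{\sigma_i})\to0$. Then a subsequence of $\varphi_i$ converges to a window of $y$ at $\sigma$.

Indeed, along a subsequence the optimal values $\ell_i$ converge to some $\ell$, and $\hat\varphi_i\to\Pi_\ell\widehat{y^\sigma}$ uniformly. The oldest point of the limit has an integer second coordinate and hybrid time in $[-\Delta-1,-\Delta]$. Hence the limit represents a window.

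**Definition 3.** Let $r,\delta\ge0$. A hybrid arc $y$ with $\Delta\le\ell(y^0)\le\Delta+2$ is an *$(r,\delta)$-solution* if
$$\dot y(\tau)\in\operatorname{co}\bigcup_\varphi\mathcal F_r(\varphi),\qquad y(\tau+1)\in\bigcup_\varphi\mathcal G_r(\varphi)$$
hold at almost every flow time and at every jump time $\tau\ge0$, respectively. The unions are over all $\varphi\in\mathcal M^\Delta$ with $\mu(\varphi,y^\tau)\le\delta$.

Every solution of (1) is a $(\|u\|,0)$-solution. Conversely, under (H), an $(r,0)$-solution satisfies $\dot y\in\mathcal F_r(y_\tau)$ and $y(\tau+1)\in\mathcal G_r(y_\tau)$. The map $\tau\mapsto y_\tau$ is piecewise continuous, so the set of admissible input values has compact sections and a measurable graph. It therefore has a measurable selection [16, Ch. 14]. Thus, under (H), $y$ solves (1) from $y_0$ for an input with $\|u\|\le r$.

The next lemma is a closure property of the type studied in [3].

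**Lemma 1.** *Assume (SA). Let $y_i$ be uniformly bounded $(r_i,\delta_i)$-solutions with compact domains ending at $\tau_i$. Suppose that $r_i\to r$, $\delta_i\to0$ and $\sup_i\operatorname{Lip}y_i^0<\infty$. Then, along a subsequence, $\hat y_i\to\hat y$ locally uniformly, where $y$ is an $(r,0)$-solution whose domain ends at $\lim\tau_i\in[0,\infty]$.*

*Proof.* By (M3) and (SA3), the curves $\hat y_i$ are uniformly Lipschitz. Pass to a subsequence along which they converge, as do the ends of the domains and the position of each jump, possibly to infinity. The limit is $\hat y$ for a hybrid arc $y$. Each jump of $y$ is a limit of jumps of the $y_i$, so (M4) and (SA2) give the jump inclusion.

Let $\sigma>0$ be interior to a flow interval of $y$. Let $\Phi$ be the convex hull of the sets $\mathcal F_r(\varphi)$ over all windows $\varphi$ of $y$ at $\sigma$. By (M4), (SA2) and (SA3), $\Phi$ is compact. For the same reasons, for each $\varepsilon>0$ there is a neighborhood of $\sigma$ on which, for all large $i$, $\dot y_i$ lies almost everywhere in the closed $\varepsilon$-neighborhood of $\Phi$. That set is convex, so it contains the difference quotients of $y_i$ near $\sigma$, and hence those of $y$. Therefore $\dot y(\sigma)\in\Phi$ whenever the derivative exists. ∎

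## III. ISS with Lyapunov-Razumikhin Functions

The following theorem imposes a flow inequality only where the LRF equals its maximum over the memory.

**Theorem 1.** *Assume (SA). Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be locally Lipschitz and $\alpha_1,\alpha_2,\gamma\in\mathcal K_\infty$. Suppose that, for all $x$, $(\varphi,u)$, $f\in\mathcal F(\varphi,u)$ and $g\in\mathcal G(\varphi,u)$:*

- **(A.1)** $\alpha_1(|x|_{\mathcal W})\le V(x)\le\alpha_2(|x|_{\mathcal W})$;
- **(A.2)** $V(\varphi(0))=\bar V(\varphi)>\gamma(|u|)$ *implies* $V^\circ(\varphi(0),f)\le0$;
- **(A.3)** $V(g)\le\max\{\bar V(\varphi),\gamma(|u|)\}$.

*Consider also the condition*

- **(A.4)** *there are no $r\ge0$, $c>\gamma(r)$ and complete $(r,0)$-solution $y$ such that $V(y)\le c$ on $\mathbb T_y$ and $V(y(\tau))=c$ for arbitrarily large $\tau$.*

*Then the following hold.*

*(a) If (A.4) holds, there is $\beta\in\mathcal{KL}$ such that every solution pair satisfies*
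$$V(x(\tau))\le\beta(\bar V(x_0),\tau)+\gamma(\|u\|),\qquad\tau\ge0.\tag{3}$$
*In particular, $\mathcal W$ is ISS.*

*(b) Condition (A.4) holds if the conclusion of (A.2) is strict, and (A.3) is strict whenever $\bar V(\varphi)>\gamma(|u|)$.*

*(c) Under (H), condition (A.4) is necessary for (3).*

*Proof.* **Step 1.** We show that $v(\tau)=\max\{\bar V(x_\tau),\gamma(\|u\|)\}$ is nonincreasing along each solution pair. Fix $\tau_0$ and put
$$w(\tau)=\max\Big\{v(\tau_0),\max_{\tau_0\le\sigma\le\tau}V(x(\sigma))\Big\}.$$
Then $v(\tau)\le w(\tau)$ for $\tau\ge\tau_0$. By (A.3), $w$ does not increase at jumps. On flow intervals $w$ is locally absolutely continuous. At almost every time with $\dot w>0$, we have $w=V(x(\tau))=\bar V(x_\tau)>\gamma(|u(\tau)|)$ and $\dot w\le V^\circ(x,\dot x)$, which contradicts (A.2). Hence $w$ is constant.

**Step 2.** Assume (A.4). We claim that, for each $b>0$, $(V(x(\tau))-\gamma(\|u\|))_+\to0$ as $\tau\to\infty$, uniformly over solution pairs with $\bar V(x_0)\le b$.

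Otherwise there are $\varepsilon>0$, such pairs $(x_i,u_i)$, and times $\tau_i\to\infty$ with $V(x_i(\tau_i))\ge\gamma(r_i)+\varepsilon$, where $r_i=\|u_i\|$. By Step 1, $\bar V((x_i)_\tau)$ is nonincreasing on $[0,\tau_i]$ with values in $[\gamma(r_i)+\varepsilon,b]$. In particular, the $r_i$ are bounded.

Split $[\Delta+1,\tau_i]$ into $\lfloor\sqrt{\tau_i}\rfloor$ equal parts. On one part, $\bar V((x_i)_\tau)$ varies by at most $b/\lfloor\sqrt{\tau_i}\rfloor$. Shorten this part so that its ends $\sigma_i<\sigma_i'$ lie in $\mathbb T_{x_i}$. Then $\sigma_i'-\sigma_i\to\infty$. We may assume that $r_i\to r$ and $\bar V((x_i)_{\sigma_i})\to c\ge\gamma(r)+\varepsilon$.

Let $y_i$ be the shift of this piece of $x_i$, with initial arc $(x_i)_{\sigma_i}$. Since $\sigma_i\ge\Delta+1$, these initial arcs are uniformly Lipschitz by (SA3). Lemma 1 gives a complete $(r,0)$-solution $y$ with $V(y)\le c$. For large $i$, each interval $[\tau,\tau+\Delta+2]$ with $\tau\ge0$ contains a full memory arc $(y_i)_\sigma$, and so a point where $V(y_i)\ge c-o(1)$. It therefore contains a point where $V(y)=c$. This contradicts (A.4).

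By Step 1, $(V(x(\tau))-\gamma(\|u\|))_+\le\bar V(x_0)$. The standard fact in Section II now gives (3), and (A.1) gives ISS.

**Step 3.** Assume the strict inequalities. Let $y,r,c$ be as in (A.4), and take $\tau>0$ with $V(y(\tau))=c$. A jump of $y$ starts from a window with $\bar V\le c$ and uses an input with $\gamma(|u|)<c$, so it ends below the level $c$. Hence $y$ flows just before $\tau$.

For all $\sigma<\tau$ close to $\tau$, all windows $\varphi$ at $\sigma$ and all $f\in\mathcal F_r(\varphi)$, we have $V^\circ(y(\sigma),f)<0$. Otherwise (M4), (SA) and upper semicontinuity would give a window $\varphi$ at $\tau$ and $f\in\mathcal F_r(\varphi)$ with $V^\circ(\varphi(0),f)\ge0$, although $V(\varphi(0))=\bar V(\varphi)=c>\gamma(r)$. By convexity of $V^\circ$ in $f$, the function $V(y)$ is strictly decreasing just before $\tau$. It thus exceeds $c$ there, a contradiction. This proves (b).

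Under (H), an arc $y$ as in (A.4) solves (1) with $\|u\|\le r$ and violates (3). This proves (c). ∎

*Remark 2.* Theorem 1 of [7] requires the rate $-\alpha_3(V)$ whenever $V(\varphi(0))\ge\max\{\gamma_1(\bar V(\varphi)),\gamma_2(|u|)\}$, and $V(g)\le\rho(\bar V(\varphi))$, where $\gamma_1$ and $\rho$ lie below the identity. With $\gamma_2(0)=0$, these imply the strict conditions in (b). Example 1 shows that Theorem 1 covers systems with no such LRF.

Compactness of $\mathcal W$ cannot be omitted. Take $\mathcal W=\{0\}\times\mathbb R$, no jumps, and
$$\dot x_1=-x_1\big(1-x_2^2(\|x_t\|_{\mathcal W}-|x_1|)\big)_+,\qquad\dot x_2=0.$$
For $V=|x_1|$, we have $V^\circ=-V$ whenever $V=\bar V>0$. But the solution with constant initial arc $(1,x_2)$ satisfies $x_1(k\Delta)\ge1-k/x_2^2$, so $\mathcal W$ is not ISS.

## IV. ISS with Lyapunov-Krasovskii Functionals

We call $V:\mathcal M^\Delta\to\mathbb R_{\ge0}$ *admissible* if it is Lipschitz with respect to $d$ on bounded sets and $V(\mathcal A\varphi)\le V(\varphi)$ for all $\varphi$. Its derivative is
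$$V^\circ(\varphi,f)=\limsup_{\psi\to\varphi,\ h\downarrow0}\frac{V(\psi_{h,f})-V(\psi)}h,$$
where $\psi=\varphi$ is allowed. This is a Clarke-type version of Driver's derivative [17], and it does not involve solutions. If $V$ depends only on $\varphi(0)$, it is the Clarke derivative.

We also use the following short-time bound.

- **(S)** There is $\kappa_0\in\mathcal K_\infty$ such that every solution pair satisfies $|x(\tau)|_{\mathcal W}\le\kappa_0(\max\{\|x_0\|_{\mathcal W},\|u\|\})$ for $0\le\tau\le\Delta+2$.

Hypotheses of this type also appear in the theory of noncoercive Lyapunov functions [18].

### A. Necessary and Sufficient Conditions

Let $p:\mathbb R^n\to\mathbb R_{\ge0}$ be continuous and $\gamma_2\in\mathcal K_\infty$. Let $\gamma_1$ and $\rho$ be continuous nondecreasing self-maps of $\mathbb R_{\ge0}$, with $\gamma_1(0)=0$ and $\rho(v)<v$ for $v>0$. With $\gamma_1(\infty)=\sup\gamma_1$, define the threshold
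$$\Theta(\varphi,u)=\max\{\bar p(\varphi),\ \gamma_1(\operatorname{Lip}\varphi),\ \gamma_2(|u|)\}.$$
The conditions below are understood for all $(\varphi,u)$, $f\in\mathcal F(\varphi,u)$ and $g\in\mathcal G(\varphi,u)$.

**Theorem 2.** *Assume (SA) and (H). The following are equivalent.*

*(i) $\mathcal W$ is ISS.*

*(ii) (S) holds, and there are an admissible $V$, $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\alpha_3\in\mathcal{PD}$, and $p,\gamma_1,\gamma_2,\rho$ as above such that*

- **(B.1)** $\alpha_1(|\varphi(0)|_{\mathcal W})\le V(\varphi)\le\alpha_2(\|\varphi\|_{\mathcal W})$;
- **(B.2)** $V(\varphi)>\Theta(\varphi,u)$ *implies* $V^\circ(\varphi,f)\le-\alpha_3(|\varphi(0)|_{\mathcal W})$;
- **(B.3)** $V(\varphi_g^+)\le\max\{V(\varphi)-\alpha_3(|\varphi(0)|_{\mathcal W}),\ \Theta(\varphi,u)\}$;
- **(B.4)** $p(\varphi(0))\le\rho(V(\varphi))$ *and* $\gamma_1(|f|)\le\max\{\rho(V(\varphi)),\gamma_2(|u|)\}$.

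*(iii) (S) holds, and there are an admissible $V$, $\alpha_1,\alpha_2\in\mathcal K_\infty$, and $\gamma_1,\gamma_2$ as above such that, with $p=0$ and $\rho(v)=v/2$, (B.4) holds and*

- **(C.1)** $\alpha_1(\|\varphi\|_{\mathcal W})\le V(\varphi)\le\alpha_2(\|\varphi\|_{\mathcal W})$;
- **(C.2)** $V(\varphi)>\Theta(\varphi,u)$ *implies* $V^\circ(\varphi,f)\le-V(\varphi)$;
- **(C.3)** $V(\varphi_g^+)\le\max\{e^{-1}V(\varphi),\ \Theta(\varphi,u)\}$.

*The implication (ii) ⇒ (i) does not require (H).*

*Proof.* Clearly (iii) implies (ii), with $\alpha_3=\alpha_1/2$. Part 1 proves (ii) ⇒ (i), and Parts 2–5 prove (i) ⇒ (iii).

**Part 1: sufficiency.** Let $(x,u)$ be a solution pair and $r=\|u\|$. Put $v(\tau)=V(x_\tau)$, and let $v^*(\tau)$ be the supremum of $v$ over $[\tau-\Delta-1,\tau]$. For $\tau\ge\Delta+1$, the arc $x_\tau$ lies in nonnegative times. So it is Lipschitz, and (B.4) gives
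$$\Theta(x_\tau,u(\tau))\le\max\{\rho(v^*(\tau)),\gamma_2(r)\}\tag{4}$$
at jump times and at almost all flow times.

On a compact flow interval after time $\Delta+1$, the map $\tau\mapsto x_\tau$ is Lipschitz except at finitely many times, when a jump leaves the memory. At such a time, $x_\tau$ is obtained by applying $\mathcal A$ to the left limit, so $v$ can only drop. If $\dot x(\tau)$ exists, then $d(x_{\tau+h},(x_\tau)_{h,\dot x(\tau)})=o(h)$. Hence $\dot v\le V^\circ(x_\tau,\dot x)$ almost everywhere. By (B.2) and (B.3), we obtain:

(∗) On an interval after time $\Delta+1$ on which $\Theta\le\varrho$, the function $\max\{v,\varrho\}$ is nonincreasing. While $v$ stays above $\varrho$, it decreases at rate at least $\alpha_3(|x|_{\mathcal W})$ in flows, and by at least $\alpha_3(|x|_{\mathcal W})$ at jumps.

Let $\tau_0\ge\Delta+1$ and $c\ge\max\{v^*(\tau_0),\gamma_2(r)\}$. Then $v\le c$ after $\tau_0$. Indeed, if $c_1=\sup_{[\tau_0,\tau_1]}v>c$, then (4) and (∗) give $c_1\le\max\{c,\rho(c_1)\}<c_1$. Take $\tau_0\in[\Delta+1,\Delta+2]$ and use (S), with $\kappa_0\ge\mathrm{id}$. This gives
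$$v\le\kappa_1(\max\{\|x_0\|_{\mathcal W},r\}),\qquad\kappa_1=\max\{\alpha_2\circ\kappa_0,\gamma_2\}.\tag{5}$$

Fix $b,\varepsilon>0$ and suppose that $\|x_0\|_{\mathcal W},r\le b$. By (5) and (SA3), $|x|_{\mathcal W}\le R$ and $|\dot x|\le\Lambda$ for $\tau\ge0$, where $R,\Lambda>0$ depend only on $b$. Let $c\ge\max\{v^*(\tau_0),\gamma_2(r),\varepsilon\}$ and $\varrho=\max\{\rho(c),\gamma_2(r),\varepsilon\}$. Then $\Theta\le\varrho$ after $\tau_0$.

If $v(\tau)>\varrho$, then $|x(\sigma)|_{\mathcal W}\ge2\eta:=\alpha_2^{-1}(\varepsilon)$ for some $\sigma\in[\tau-\Delta-1,\tau]$. From $\sigma$, the solution either flows for time $\min\{1,\eta/\Lambda\}$ with $|x|_{\mathcal W}\ge\eta$, or jumps earlier from a point with $|x|_{\mathcal W}\ge\eta$. So on each interval of length $\Delta+4$ after $\tau_0$ on which $v>\varrho$, the function $v$ loses at least
$$\min\{1,\eta/\Lambda\}\min_{[\eta,R]}\alpha_3>0.$$

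Hence $v\le\varrho$ after a time depending only on $b$ and $\varepsilon$. At most $\Delta+2$ later we have $v^*\le\varrho$, and the argument can be repeated with $\varrho$ in place of $c$. Since $\rho^k(\kappa_1(b))\to0$, we get $v\le\max\{\varepsilon,\gamma_2(r)\}$ after a time depending only on $b$ and $\varepsilon$. Together with (5), this gives $v(\tau)\le\max\{\beta(\|x_0\|_{\mathcal W},\tau),\kappa_1(r)\}$ for some $\beta\in\mathcal{KL}$. Now (B.1) gives ISS.

**Part 2: robustness.** Assume (2), with $\beta$ continuous and $\beta(s,0)\ge s$. Then (S) holds. Put $\kappa=2\beta(\cdot,0)$, and choose $\chi\in\mathcal K_\infty$ with $\chi\le\mathrm{id}$ and $\gamma\circ\chi\le\mathrm{id}/2$. By (H2), we may apply (2) to a single jump, which gives
$$\|\varphi_g^+\|_{\mathcal W}\le\kappa(\max\{\|\varphi\|_{\mathcal W},\chi^{-1}(|u|)\}),\qquad g\in\mathcal G(\varphi,u).\tag{6}$$
We prove the following property for every $L<\infty$.

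**(R)** For all $0<a<b$ there are $\delta,T>0$ such that every $(\chi(a),\delta)$-solution $y$ with $\|y^0\|_{\mathcal W}\le b$ and $\operatorname{Lip}y^0\le L$ satisfies
$$|y(\tau)|_{\mathcal W}\le\kappa(\max\{a,\|y^0\|_{\mathcal W}\})\ \text{ for all }\tau,\qquad|y(\tau)|_{\mathcal W}\le\kappa(a)\ \text{ for }\tau\ge T.$$

By (M3) and (SA3), we may enlarge $L$ so that it bounds the speed of every $(\chi(a),1)$-solution as long as $|y|_{\mathcal W}\le\kappa(b)$. Choose $T\ge\Delta+3$ with $\beta(b,T-\Delta-3)\le a/2$. For small $\delta\le1$, all the solutions in (R) satisfy
$$|y(\tau)|_{\mathcal W}<\max\{\beta(\|y^0\|_{\mathcal W},\tau),a/2\}+a/2,\qquad0\le\tau\le T.\tag{7}$$
Otherwise, take $\delta_i\to0$ and stop the offending solutions at their first violation of (7). They are uniformly bounded, including their last values, by continuity or by (SA3). Lemma 1 gives a $(\chi(a),0)$-solution violating (7). By (H), it solves (1) with $\gamma(\|u\|)\le a/2$, which contradicts (2).

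The right side of (7) is at most $\kappa(\max\{a,\|y^0\|_{\mathcal W}\})$. If $y$ lasts beyond $T$, restart it at a time $\tau_1\in[T-1,T]$, keeping a tail of length in $[\Delta+1,\Delta+2]$. The result is again a $(\chi(a),\delta)$-solution, because the mismatch in Definition 3 involves only the last $\Delta+1$ time units. Its initial arc has norm at most $a$ and slope at most $L$. Repeated use of (7) proves (R).

**Part 3: the functional.** We build one functional for each scale and add them, as is customary in converse theorems. Put $K=2\kappa\ge4\,\mathrm{id}$ and $r_i=K^i(1)$ for $i\in\mathbb Z$. By (SA3), there is a continuous, strictly increasing, unbounded $\lambda$ with
$$|f|\le\lambda(\max\{\|\varphi\|_{\mathcal W},|u|\}),\qquad f\in\mathcal F(\varphi,u).$$
Extend $\lambda^{-1}$ by zero on $[0,\lambda(0)]$, and put $L_i=\lambda(r_{i+10})$.

Apply (R) with $(a,b,L)=(r_i,r_{i+2},L_i)$ to obtain $\delta_i\le\min\{1,r_i\}$ and $T_i$. Let $Y_i$ be the set of $(\chi(r_i),\delta_i)$-solutions $y$ with compact domain, $\|y^0\|_{\mathcal W}\le r_{i+2}$ and $\operatorname{Lip}y^0\le L_i$. Write $\tau_y$ for the final time of $y$, and abbreviate $\mu(\varphi,y^{\tau_y})$ to $\mu(\varphi,y)$. Solutions with $\tau_y=0$ are included.

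Increase $T_i$ by $\Delta+3$ and decrease $\delta_i$. Then (R) and (M3) show that, for $y\in Y_i$ and $\varphi\in\mathcal M^\Delta$ with $\mu(\varphi,y)\le\delta_i$,
$$\|\varphi\|_{\mathcal W}<r_{i+3},\qquad\text{and}\qquad\|\varphi\|_{\mathcal W}<r_{i+1}\ \text{ if }\ \|y^0\|_{\mathcal W}\le r_i\text{ or }\tau_y\ge T_i-1.\tag{8}$$

Give $y\in Y_i$ the cost $J_i(y)=0$ if $\|y^0\|_{\mathcal W}\le r_i$, and $J_i(y)=1+(1-\tau_y/T_i)_+$ otherwise. Define
$$U_i(\varphi)=\min\Big\{3,\ \inf_{y\in Y_i}\big[J_i(y)+6\mu(\varphi,y)/\delta_i\big]\Big\},$$
$$V_i(\varphi)=\min\big\{(U_i(\varphi)-1)_+,\ (4\|\varphi\|_{\mathcal W}/r_i-1)_+\big\}.$$
By (M1) and (M3), $V_i$ is admissible. On a given bounded set its Lipschitz constant is at most $C/\delta_i$, with $C$ independent of $i$. Moreover, $0\le V_i\le2$. We have $V_i=0$ when $\|\varphi\|_{\mathcal W}\le r_i/4$, and, by (8), $V_i=2$ when $\|\varphi\|_{\mathcal W}\ge r_{i+3}$.

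Put $w_i=2^i$ for $i>0$ and $w_i=2^i\min_{i\le k\le0}\delta_k$ for $i\le0$. Let
$$V=\sum_{i\in\mathbb Z}w_iV_i.$$
Only finitely many terms with $i>0$ are nonzero on a bounded set, so $V$ is admissible. Choose $\alpha\in\mathcal K_\infty$ with $\alpha(r_i)=2\sum_{k\le i}w_k$. Since $w_{i+1}\ge2w_i$, we have $\alpha(r_{i+1})\ge2\alpha(r_i)$. If $\|\varphi\|_{\mathcal W}\in[r_i,r_{i+1}]$, then $\alpha(r_{i-3})\le V(\varphi)\le\alpha(r_{i+1})$. Consequently,
$$\alpha(K^{-4}(\|\varphi\|_{\mathcal W}))\le V(\varphi)\le\alpha(K(\|\varphi\|_{\mathcal W})),\qquad\alpha\circ K^2\ge2\alpha.\tag{9}$$

**Part 4: decrease.** Suppose that
$$r_{i+1}<\|\varphi\|_{\mathcal W}\le r_{i+2},\qquad\operatorname{Lip}\varphi\le L_i,\qquad|u|\le\chi(r_{i-1}).\tag{10}$$
Let $f\in\mathcal F(\varphi,u)$ and $g\in\mathcal G(\varphi,u)$, whenever these sets are nonempty. We show that, for $\psi$ near $\varphi$ and small $h\in(0,1]$,
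$$V(\psi_{h,f})\le V(\psi)-hw_i/T_i,\qquad V(\varphi_g^+)\le V(\varphi)-w_i/T_i.\tag{11}$$

For $k\le i-2$, the term $V_k$ takes its maximal value near $\varphi$, so it cannot increase. For all sufficiently large $k$, $V_k(\psi_{h,f})=0$. It remains to treat finitely many $k\ge i-1$.

Fix such a $k$. Let $d(\psi,\varphi)\le\delta_k/4$, and take $h$ so small that $d(\varphi,\varphi\oplus_\sigma f)\le\delta_k/4$ for $0\le\sigma\le h$. This is possible because $\hat\varphi$ is uniformly continuous. Consider any $y\in Y_k$ with
$$J_k(y)+6\mu(\psi,y)/\delta_k<3.\tag{12}$$
Then $\mu(\psi,y)<\delta_k/2$. Let $y'$ continue $y$ with velocity $f$ for time $h$. By (M1) and (M2), for $0\le\sigma\le h$,
$$\mu(\varphi,y^{\tau_y}\oplus_\sigma f)\le d(\varphi,\varphi\oplus_\sigma f)+\mu(\varphi,y)\le\delta_k.$$
Since $f\in\mathcal F_{\chi(r_k)}(\varphi)$, it follows that $y'\in Y_k$. Also $J_k(y')\le J_k(y)$ and $\mu(\psi_{h,f},y')\le\mu(\psi,y)$. Hence $U_k(\psi_{h,f})\le U_k(\psi)$, and this is trivial if no $y$ satisfies (12).

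Next, $V_k=(U_k-1)_+$ near $\varphi$. If $\|\varphi\|_{\mathcal W}>r_k$, the second entry in the definition of $V_k$ exceeds 2 near $\varphi$. If $\|\varphi\|_{\mathcal W}\le r_k$, then $\operatorname{Lip}\varphi\le L_i\le L_k$, so $\varphi$ itself belongs to $Y_k$ with zero cost. Then $U_k<1$ near $\varphi$, and both sides vanish. Since $V_k\le(U_k-1)_+$ everywhere, we conclude that $V_k(\psi_{h,f})\le V_k(\psi)$.

For $k=i$, the arc $\varphi$ belongs to $Y_i$, so $U_i(\varphi)\le2$. Thus $U_i(\psi)<3$ and $\|\psi\|_{\mathcal W}>r_{i+1}$ near $\varphi$. By (8), each $y$ satisfying (12) has $\|y^0\|_{\mathcal W}>r_i$ and $\tau_y<T_i-1$. Therefore $J_i(y')=J_i(y)-h/T_i\ge1$, and so $V_i(\psi_{h,f})\le V_i(\psi)-h/T_i$.

Summing gives the first inequality in (11). For the second, repeat the argument with $\psi=\varphi$ and $h=1$, and let $y'$ continue $y$ by a jump to $g$.

**Part 5: gains and rate.** Define
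$$\gamma_1=\alpha\circ K^{-6}\circ\lambda^{-1},\qquad\gamma_2=\alpha\circ K^5\circ\chi^{-1},\qquad p=0.$$
By (9), for $f\in\mathcal F(\varphi,u)$,
$$\gamma_1(|f|)\le\alpha(K^{-6}(\max\{\|\varphi\|_{\mathcal W},|u|\}))\le\max\{V(\varphi)/2,\gamma_2(|u|)\}.$$
This is (B.4). Moreover, $\Theta(\varphi,u)=\alpha(K^2(q))$, where
$$q=\max\{K^{-8}(\lambda^{-1}(\operatorname{Lip}\varphi)),\ K^3(\chi^{-1}(|u|))\}.$$
If $\|\varphi\|_{\mathcal W}\le q$, then (6) and (9) give $V(\varphi)\le\Theta$ and $V(\varphi_g^+)\le\Theta$. If $\|\varphi\|_{\mathcal W}>q$, then (10) holds for some $i$, and (11) applies.

By (9), values of $V$ in a compact subset of $(0,\infty)$ correspond to finitely many $i$. So there is a $\frac12$-Lipschitz $a\in\mathcal{PD}$ with $2a(V(\varphi))\le w_i/T_i$ whenever $r_{i+1}<\|\varphi\|_{\mathcal W}\le r_{i+2}$. We use a standard rescaling (cf. [19]):
$$\zeta(v)=\exp\int_1^v\frac{ds}{a(s)},\qquad\zeta(0)=0.$$
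Since $a(v)\le v/2$, we have $\zeta\in\mathcal K_\infty$. Since $(\zeta/a)'=\zeta(1-a')/a^2\ge0$ almost everywhere, $\zeta$ is convex. It is therefore locally Lipschitz on $[0,\infty)$ and satisfies $\zeta(v/2)\le\zeta(v)/2$. Finally, $\zeta'a=\zeta$, and $\zeta(v-2a(v))\le\zeta(v)/e$ because $a\le2a(v)$ on $[v-2a(v),v]$.

Hence $\zeta\circ V$, with the gains $\zeta\circ\gamma_1$ and $\zeta\circ\gamma_2$, satisfies (iii). ∎

*Remark 3.* Take $V(\varphi)=V_0(\varphi(0))$, $p=\rho\circ V_0$ and $\gamma_1=0$. Then (B.1)–(B.4) contain the conditions of [7, Thm. 1], with $\gamma_2(0)=0$ and with $\rho$ a monotone majorant of the two small-gain functions used there. In this case, (S) follows from Step 1 of the proof of Theorem 1. The speed bound $\Lambda$ is not needed, because $v>\varepsilon$ forces $|x|_{\mathcal W}\ge\alpha_2^{-1}(\varepsilon)$. So Part 1 recovers that theorem for any closed $\mathcal W$, without (SA).

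With $p=0$ and $\gamma_1=0$, conditions (B.1)–(B.3) are those of [7, Thm. 5], written with $V^\circ$ and supplemented by a bound on jumps that start below the input threshold. For delay equations, dissipation of this form goes back to [20].

### B. Extension to All Memory Arcs

The slope term can be removed when growth is controlled. Suppose that there are a $C^1$ function $P$ satisfying (A.1), a constant $c\ge0$, $\nu\in\mathcal K_\infty$, and a continuous nondecreasing $\rho_0$ with $\rho_0(v)<v$ for $v>0$, such that

- **(D.1)** $P(\varphi(0))\ge\max\{\rho_0(\bar P(\varphi)),\nu(|u|)\}$ implies $\langle\nabla P(\varphi(0)),f\rangle\le cP(\varphi(0))$ for all $f\in\mathcal F(\varphi,u)$;
- **(D.2)** $P(g)\le\nu(\bar P(\varphi)+|u|)$ for all $g\in\mathcal G(\varphi,u)$.

These conditions allow both flows and jumps to be unstable. For example, if $\mathcal W=\{0\}$ and $|f|,|g|\le c_0\|\varphi\|_{\mathcal W}+\nu_0(|u|)$ with $\nu_0\in\mathcal K_\infty$, they hold with $P=|x|^2$.

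**Theorem 3.** *Assume (SA), (H), (D.1) and (D.2). The following are equivalent.*

*(i) $\mathcal W$ is ISS.*

*(ii) Some admissible $V$ satisfies (B.1)–(B.3) with $\Theta=\gamma_2(|u|)$.*

*(iii) Some admissible $V$ satisfies (C.1)–(C.3) with $\Theta=\gamma_2(|u|)$.*

*Proof.* **Step 1.** We find $\kappa_0\in\mathcal K_\infty$, $\kappa_0\ge\mathrm{id}$, with the following property. For all $0<a<b$ there is $\delta\in(0,1]$ such that every $(a,\delta)$-solution with $\|y^0\|_{\mathcal W}\le b$ satisfies
$$|y(\tau)|_{\mathcal W}\le\kappa_0(s)\quad\text{for }\tau\le\Delta+3,\qquad s=\max\{a,\|y^0\|_{\mathcal W}\}.\tag{13}$$

Let $\alpha_1,\alpha_2$ be the bounds of $P$ in (A.1). Put $w_0=\mathrm{id}+\alpha_2+2\nu$ and
$$w(\tau)=\max\Big\{w_0(s),\max_{\theta\le\tau}P(y(\theta))\Big\},\qquad\omega(v)=e^{(c+1)(\Delta+3)}(v+\nu(3v)).$$
Let $\Omega=\omega^{\lceil\Delta\rceil+4}\circ w_0$. As long as $w\le\Omega(b)+1$, the arc $y$ stays in a fixed compact set, and $w\ge w_0(a)>0$. By (M3), every $\varphi\in\mathcal M^\Delta$ with $\mu(\varphi,y^\tau)\le\delta$ then satisfies
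$$\bar P(\varphi)\le w(\tau)+o(1),\qquad\varphi(0)=y(\tau)+o(1)$$
as $\delta\to0$, uniformly for given $a$ and $b$.

During flows, $w$ increases only where $w=P(y)$. There the premise of (D.1) holds for small $\delta$, since $w-\rho_0(w)$ and $w-\nu(a)$ are bounded away from zero. Uniform continuity of $\nabla P$ and (SA3) give $\dot w\le(c+1)w$. By (D.2), a jump raises $w$ to at most $w+\nu(3w)$.

There are at most $\Delta+3$ jumps in $[0,\Delta+3]$. So $w\le\Omega(s)$ on this interval, and the bound $\Omega(b)+1$ is never reached. This proves (13) with $\kappa_0=\alpha_1^{-1}\circ\Omega$.

**Step 2.** Applying (13) to solutions of (1) and letting $a\downarrow\|u\|$ gives (S). Hence (iii) ⇒ (ii) ⇒ (i) by Theorem 2.

Assume (i), and consider a $(\chi(a),\delta)$-solution with $\|y^0\|_{\mathcal W}\le b$ and arbitrary initial slope. Restart it at a time in $[\Delta+2,\Delta+3]$, keeping a tail of length in $[\Delta+1,\Delta+2]$. By (13), (M3) and (SA3), this tail has norm at most $\kappa_0(s)$, and its slope is bounded in terms of $b$. Apply (R) to the restarted solution, with $\kappa_0(b)$ in place of $b$. It follows that (R) holds for $L=\infty$, with $\kappa\circ\kappa_0$ in place of $\kappa$.

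Parts 3–5 of the previous proof now apply with $L_i=\infty$, $\gamma_1=0$ and $q=K^3(\chi^{-1}(|u|))$. They give (iii). ∎

## V. Illustrative Examples

The first example separates Theorem 1 from the small-gain theorem. The second shows that the slope term in Theorem 2 is needed. In both, $\Delta=1$, $\mathcal W=\{0\}$, and (SA) and (H) hold.

**Example 1.** Let $n=1$, $\mathcal U=\mathbb R$ and $\mathcal C=\mathcal D=\mathcal M^1\times\mathbb R$. Let $\varphi^d$ be the last coordinate of $\hat\varphi(-1)$, which is the usual delayed state if there has been no recent jump. Put
$$\mathcal F(\varphi,u)=-\Big(1-\frac u{1+|\varphi(0)|}\Big)(\varphi(0)+\varphi^d),\qquad\mathcal G(\varphi,u)=\frac{\varphi(0)+u}2.$$
Conditions (A.1)–(A.3) hold with $V=|x|$ and $\gamma=\mathrm{id}$.

To check (A.4), let $y$ be a solution with $\|u\|\le r<c$, $|y|\le c$ and $y(\tau)=c$ for some $\tau>2$. The case $y(\tau)=-c$ is symmetric. While $y>r$, the factor $1-u/(1+|y|)$ lies in $(0,2)$, so $z=c-y$ satisfies $\dot z\ge-2z$ during flows. Since $z(\tau)=0$, we have $z=0$ back to the last jump or to time 0. Jumps end at $|y|\le(c+r)/2<c$, so $y=c$ on $[0,\tau]$. But then $\dot y<0$ on $[1,\tau]$, a contradiction. Theorem 1 gives
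$$|x(\tau)|\le\beta(\|x_0\|_{\mathcal W},\tau)+\|u\|.$$

No function satisfies the hypotheses of [7, Thm. 1] for this system, even without jumps and inputs. Let $V$ be locally Lipschitz and satisfy (A.1), and fix any level $c>0$. Take the least $a>0$ with $\max\{V(a),V(-a)\}=c$, say $V(a)=c$. For the affine arc $\varphi$ on $[-1,0]$ from $-a$ to $a$, we have $V(\varphi(0))=\bar V(\varphi)=c$ and $\mathcal F(\varphi,0)=0$. So strict decrease fails at every level.

**Example 2.** Let $n=2$, $\mathcal U=\{0\}$, $\mathcal C=\mathcal M^1\times\{0\}$ and $\mathcal D=\emptyset$. For $\varphi=(\varphi_1,\varphi_2)$, put
$$\epsilon(\varphi)=\min_{s,s'}\big(|s-s'|+|\varphi_2(s)+1|+|\varphi_2(s')-1|\big),$$
where $s,s'\in[-1,0]$ range over the most recent flow interval of $\varphi$. This functional is continuous and positive. It is small when $\varphi_2$ passes quickly from $-1$ to $1$. The set
$$E=\{\varphi:\ k\le\varphi_1(0)\le k+1-2\epsilon(\varphi)\text{ for some integer }k\ge1\}$$
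is closed. Define
$$\mathcal F(\varphi)=\begin{cases}[-\varphi_1(0),\varphi_1(0)^2]\times\{-\varphi_2(0)\},&\varphi\in E,\\\{-\varphi(0)\},&\varphi\notin E.\end{cases}$$

*The origin is globally exponentially stable.* Along a solution, $\epsilon(x_t)$ is bounded away from zero on compact time intervals. Hence $\dot x_1=-x_1$ just below each positive integer, and $x_1$ cannot reach such an integer from below. If $x_1(0)<1$, then $x_1$ decays exponentially. Otherwise $0<x_1(t)<\lfloor x_1(0)\rfloor+1\le2x_1(0)$.

For $t\ge1$, the function $x_2$ does not change sign on $[t-1,t]$. So $\epsilon(x_t)\ge1$, $x_t\notin E$ and $\dot x=-x$. Therefore maximal solutions are complete, and
$$|x(t)|\le2e^{1-t}|x(0)|.$$

*No continuous functional satisfying (B.1) is nonincreasing along all solutions with Lipschitz initial arcs.* Suppose that $V$ is such a functional. Put $t_k=1-1/k$. Let $\xi(t)=1$ for $t\le0$ and $\xi(t)=1/(1-t)$ for $0\le t<1$. Then $\xi(t_k)=k$, and $\dot\xi=\xi^2$ on $(0,1)$. Let $Z$ be the set of Lipschitz functions $z:[-1,1]\to[-1,1]$ that vanish on $[0,1]$, and put
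$$M_k=\sup_{z\in Z}V((\xi,z)_{t_k}).$$
By (B.1), $M_k\ge\alpha_1(k)$ and $M_1\le\alpha_2(\sqrt2)$. We obtain a contradiction by showing that $M_{k+1}\le M_k$.

Fix $z\in Z$ and $0<\eta<t_{k+1}-t_k$. Modify $z$ only on $I=(t_{k+1}-1-\eta,\ t_{k+1}-1)$, to obtain $z'\in Z$ that passes from $-1$ to $1$ inside $I$ within time $(k+1-\xi(t_{k+1}-\eta))/2$. For $t\in[t_k,t_{k+1}-\eta]$, the interval $[t-1,t]$ contains $I$, so $(\xi,z')_t\in E$. Thus $(\xi,z')$ is a solution on $[t_k,t_{k+1}-\eta]$. Continue it by $\dot x=-x$ up to time $t_{k+1}$.

At that time $V\le M_k$, and the modification has left the memory. As $\eta\to0$, the final memory arc converges uniformly to $(\xi,z)_{t_{k+1}}$. Continuity gives $V((\xi,z)_{t_{k+1}})\le M_k$, as required.

A continuous functional with nonpositive Dini derivative along solutions is nonincreasing along them. So this system has no continuous LKF in the sense of [7, Thm. 5] or [11, Def. 5], although it satisfies the assumptions of both papers.

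Nor can Theorem 2(ii) hold with $\gamma_1=0$. For Lipschitz initial arcs, (∗) is valid from time 0. With $c_1=\sup_{[0,\tau]}v$, it gives $c_1\le\max\{V(x_0),\bar p(x_0),\rho(c_1)\}$. Together with (B.4), this makes $\max\{V,\bar p\}$ nonincreasing. That functional is continuous and satisfies (B.1), which we have just excluded. With the slope term, Theorem 2 does supply a functional satisfying (C.1)–(C.3).

## VI. Conclusion

For compact sets and systems satisfying (SA), the Razumikhin theorem holds without a small-gain condition. Under (H), ISS is equivalent to a short-time bound together with a Lipschitz functional that decreases on arcs of limited slope. A growth condition removes both the short-time bound and the slope restriction, and Example 2 shows that the restriction is needed in general. We have not obtained smooth functionals or a converse theorem for unbounded sets.
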